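# On the Computational Complexity of MCMC-based Quantile Estimators beyond the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni and Chernozhukov derived polynomial running times for Metropolis walks from the asymptotic normality of the quasi-posterior. In their motivating example, instrumental quantile regression with $d$ parameters and $n$ observations, their conditions require $d^5\ll n$. We determine what happens in the range $n^c\le d\le n^{1-c}$, for any $c>0$, when a fixed fraction of the regressors have Gaussian first-stage errors. Up to logarithmic factors, the Gaussian walk mixes in $d+d^3/n$ steps after an explicit polynomial burn-in. In a Gaussian design we prove a matching lower bound for every step size. Thus the jumps of the criterion cost nothing until $d\approx\sqrt n$. Past that point the quasi-posterior is not asymptotically normal and the walk slows down, but it remains polynomial.

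## 1. Introduction

Quasi-Bayesian estimators replace the optimization of a criterion function by an integral, which is then computed by Markov chain Monte Carlo. They are most attractive when the criterion is discontinuous. The standard example, due to Chernozhukov and Hong [9], is instrumental quantile regression, where

$$
Q_n(\theta)=-2\Big\|\frac1{\sqrt n}\sum_{i=1}^nZ_i\big(1\{Y_i\le X_i'\theta\}-\alpha\big)\Big\|^2,\qquad\theta\in\mathbb R^d. \tag{1}
$$

A nonrandom weighting matrix is absorbed into the instruments $Z_i$. This function is constant on the cells cut out by $n$ hyperplanes, and optimizing such criteria is NP-hard in general (Zhu [19]).

Belloni and Chernozhukov [4] showed that a Gaussian Metropolis walk samples from $e^{Q_n}$ in $O_p(d^2)$ steps after a burn-in of $O_p(d^3\ln d)$. They require $Q_n$ to be uniformly close to a quadratic. For (1), their condition ZE.3 ensures this when $d^5\ln^2n/n\to0$. Under that condition the discontinuities are too small to affect the walk. We ask at what dimension they begin to matter, and how much they then cost.

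We show that, up to logarithmic factors, the walk needs

$$
T:=d+d^3/n
$$

steps. A heuristic explains this rate. A move of length $r/\sqrt n$ crosses about $r\sqrt n$ hyperplanes, and each crossing changes $Q_n$ by about $\pm\sqrt{d/n}$. The total has variance $rd/\sqrt n$, so acceptance requires $r\lesssim\min(1,\sqrt n/d)$. Diffusing across the quasi-posterior then takes $d/r^2$ steps. The main work is to show that the jumps create no bottleneck at any larger scale.

Several earlier results are close to ours. Andrieu, Lee, Power and Wang [1] obtained the order $d$ for smooth strongly log-concave targets. This extends to bounded perturbations, so within the range of [4] our upper bound adds nothing. Tang and Yang [17] sharpened the approach of [4] for Langevin proposals, again for targets near a normal law. Neal, Roberts and Yuen [14] and Vogrinc and Kendall [18] found that discontinuity or roughness forces smaller steps for product targets. To our knowledge, neither the polynomial bound in nearly linear dimension nor the rate $T$ was known for (1).

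The proof uses Eldan's stochastic localization [8, 10, 11]. Its use to obtain weak Poincaré inequalities, and their combination with annealing, follow Huang, Mohanty, Rajaraman and Wu [12]. Annealing for warm starts goes back at least to work such as [13]. We also borrow the ideas of Gaussian auxiliary variables, as in Bauerschmidt and Bodineau [3], and of a convex surrogate, as in Nickl and Wang [15]. The new step replaces the indicators in (1), one at a time, by band-limited functions. The estimate that permits this is related to those of Chakrabarti and Regev [6] and Rao and Yehudayoff [16] on projections of large sets.

Section 2 gives the conditions. Section 3 bounds the sampling time, and Section 4 treats burn-in and integration. Section 5 gives the lower bound. The lemmas are proved in the appendices.

**Comment 1.1 (Notation).** Put

$$
L=\ln n,\qquad w=\sqrt{d/n},\qquad m=\sqrt{nd},\qquad\delta=w^{1/20}.
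$$

Positive constants $c,C$ depend only on the conditions below, and $n$ is large. A sequence is *negligible*, written $\varepsilon_n$, if it is $O(n^{-a})$ for every $a$. "W.o.p." means outside an event of negligible probability, over the data and any auxiliary draws. By Markov's inequality, such an event also has, w.o.p., negligible conditional probability. These bounds are uniform in the nonrandom parameters $\beta,t,\tau,\eta$ below. We write $\gamma$ for a standard normal law, and use one symbol for a density and its law.

## 2. The Setup and the Problem

Use the local parameter $\lambda=\sqrt n(\theta-\theta_0)$ and the errors $U_i=Y_i-X_i'\theta_0$. We impose three conditions.

**Q.1** The observations are i.i.d., $Z\in\mathbb R^{d_1}$ with $d\le d_1\le Cd$, and $E[Z(1\{U\le0\}-\alpha)]=0$. For all unit vectors $u$, $Ee^{(u'X)^2/C}\le2$ and $Ee^{(u'Z)^2/C}\le2$. The conditional density $f_U(\cdot|X,Z)$ and its derivative are bounded by $C$. The matrix $A=2E[f_U(0|X,Z)ZX']$ satisfies $A'A\succeq cI$.

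**Q.2** $X=G+V$, where $V$ is independent of $(U,Z,G)$ and is standard normal on a subspace of dimension at least $cd$.

**Q.3** $n^c\le d\le n^{1-c}$. The walk is confined to $K=B(\lambda_0,R\sqrt d)$, where $\lambda_0$ is nonrandom, $\|\lambda_0\|\le C\sqrt d$, and $R$ is a sufficiently large constant.

**Comment 2.1.** Condition Q.2 allows an intercept and exogenous controls, but excludes the purely exogenous case $Z=X$. As in [4], we assume that a ball of the correct order is available. Its center may come from an independent pilot sample. By Q.3, any positive power of $w$, $\delta$ or $1/d$ is eventually smaller than any power of $1/L$.

Define

$$
z_i=Z_i/\sqrt n,\quad a_i=X_i/\sqrt d,\quad e_i(\lambda)=a_i'\lambda-U_i/w,\quad s_i=\operatorname{sign}e_i,
$$

and $S(\lambda)=\sum_iz_i(s_i(\lambda)+1-2\alpha)$. Then $Q_n=-\|S\|^2/2$ almost everywhere. For $\beta\in[0,1]$ let

$$
f_\beta(\lambda)\propto\exp\Big(-\frac\beta2\|S(\lambda)\|^2-\frac{1-\beta}2\|\lambda-\lambda_0\|^2\Big)1_K(\lambda). \tag{2}
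$$

The quasi-posterior is $f_1$. The other values of $\beta$ serve only for burn-in. Let $\phi_\beta$ be the normal law obtained from (2) by dropping $1_K$ and replacing $S(\lambda)$ by $S(0)+A\lambda$.

Fix a smooth, even, compactly supported function $\Pi$ equal to $1$ on $[-1,1]$, and put

$$
p(u)=\frac2\pi\int_0^\infty\Pi(\xi)\frac{\sin\xi u}{\xi}\,d\xi .
$$

Then $p'$ is a Schwartz function, $p=\operatorname{sign}*\,p'/2$, and $p-\operatorname{sign}$ decays faster than any power. Let $S_\eta$ be $S$ with each $s_i$ replaced by $p(e_i/\eta)$. Finally, let

$$
\Omega=\{\omega:\|\omega\|\le4L\sqrt d,\ \max_i|z_i'\omega|\le4wL\}.
$$

**Lemma 1 (Uniform estimates).** *Fix $\eta\in[\delta^4,\delta]$. Under Q.1–Q.3 the following hold w.o.p.*

*(a) For every $J\subset\{1,\dots,n\}$, $\|\sum_JX_iX_i'\|+\|\sum_JZ_iZ_i'\|\le C(d+L|J|)$. Also $\|\sum_iz_iz_i'\|\le C$, $\|z_i\|\le Cw$, $c\le\|a_i\|\le C$ and $\|S(0)\|\le C\sqrt d$.*

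*(b) For all $\lambda$ and $r>0$, $\#\{i:|e_i(\lambda)|\le r\}\le C(rm+dL)$.*

*(c) On $K$, $\|\nabla S_\eta-A\|\le\delta$, and $\|\nabla^2(\omega'S_\eta)\|\le\delta$ for all $\omega\in\Omega$.*

*(d) On $K$, $\|S(\lambda)-S(0)-A\lambda\|\le L\delta\sqrt d$ and $\|S\|\le C\sqrt d$. Moreover,*

$$
f_\beta\le e^{d/L^3}\phi_\beta,\qquad f_\beta\big(B(\lambda_0,R\sqrt d/2)\big)\ge1-\varepsilon_n. \tag{3}
$$

**Lemma 2 (Typical points).** *Fix $t\in[0,1]$ and $r\ge L^2/m$. Given the data, draw independently $\lambda\sim f_\beta$ and $g\sim\gamma$, and put $x=\lambda-\sqrt t\,g$. Then w.o.p. $B(x,2\sqrt d)\subset K$ and*

$$
\max_i|z_i'S(x)|\le wL,\qquad\max_i|a_i'x|\le L,\qquad\#\{i:|e_i(x)|\le r\}\le Lrm .
$$

We keep the notation $(\lambda,g,x)$ throughout. Given the data, $x$ has density $\bar f(x)=E_\gamma f_\beta(x+\sqrt t\,g)$.

**The problem.** Under Q.1–Q.3, the tasks are:

- **I.** Bound the time to sample from $f_1$ from a warm start.
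- **II.** Produce such a start and bound the cost of integration.
- **III.** Decide whether another step size could do better.

## 3. The Complexity of Sampling

### 3.1. Set-up and main result

Write $f=f_\beta$. From $\lambda$, the Gaussian walk proposes $\tilde\lambda\sim N(\lambda,\sigma^2I)$ and accepts with probability $\min\{1,f(\tilde\lambda)/f(\lambda)\}$. Each step evaluates (1) once. Let $P$ be the transition operator. A law $\nu$ is $M$-warm if $\nu\le Mf$.

**Theorem 1 (Complexity of sampling).** *Assume Q.1–Q.3 and take $\sigma^2=1/(L^{22}T)$. For each $\beta$, w.o.p., for all bounded $F$ and all $N$,*

$$
\operatorname{Var}_f(P^NF)\le e^{-c\sigma^2N}\operatorname{Var}_fF+\varepsilon_n\|F\|_\infty^2. \tag{4}
$$

*Consequently every $M$-warm $\nu$ satisfies*

$$
\|\nu P^N-f\|_{TV}\le\sqrt M\,e^{-c\sigma^2N}+M\varepsilon_n .
$$

*If $M$ and $1/\varepsilon$ are polynomially bounded in $n$, accuracy $\varepsilon$ is reached in $CL^{22}(d+d^3/n)\ln(2M/\varepsilon)$ steps.*

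### 3.2. Proof of the main result

#### 3.2.1. Outline

Conditioning on $x$ localizes $f$ at scale $\sqrt t$. We show that the localized law has covariance at most about $tI$, at every scale. To do so, we replace each sign by a smooth function and compare the resulting law with a strongly log-concave one. Integrating over scales bounds the variance under $f$ by local variances. At scale $\sigma$ the density is nearly constant on most of the local mass, so the local variances are controlled by one step of the walk.

#### 3.2.2. A variance inequality

The replacement rests on the next lemma. It uses the fact that $\operatorname{sign}-p$ has no low frequencies. Its failure probability is small enough to absorb the factor $e^{d/L^3}$ in (3).

**Lemma 3 (Removing high frequencies).** *Let $V$ be as in Q.2 and $k=\lfloor d/L^2\rfloor$. Let $\nu\le e^{Cd}N(y_0,I)$ be a nonrandom probability measure on $\mathbb R^d$, and let $\psi,b$ be nonrandom real functions with $|\psi|\le1$. With probability at least $1-e^{-2k}$,*

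$$
\Big|\int\psi(y)\,(\operatorname{sign}-p)\Big(\frac{V'y/\sqrt d+b(y)}\delta\Big)\,\nu(dy)\Big|\le\varepsilon_n,
$$

*where $\varepsilon_n$ does not depend on $\nu,y_0,\psi,b$.*

**Lemma 4 (Localized covariance).** *Fix $\tau\in[0,n^3]$. Let $h=\tau\lambda^*+\sqrt\tau g$, with $\lambda^*\sim f$ and $g\sim\gamma$ independent. Let*

$$
f^h(\lambda)\propto f(\lambda)e^{h'\lambda-\tau\|\lambda\|^2/2}
$$

*be the conditional law of $\lambda^*$ given $h$. Then w.o.p.*

$$
\|\operatorname{Cov}(f^h)\|\le\frac1{c+(1-4\delta)\tau}.
$$

**Corollary 1.** *W.o.p., for all $t\in[n^{-3},1]$ and all bounded $F$,*

$$
\operatorname{Var}_fF\le\frac Ct\,E\operatorname{Var}(F(\lambda)\mid x)+\varepsilon_n\|F\|_\infty^2, \tag{5}
$$

*where the expectation is conditional on the data.*

**Proof.** Observe $h_\tau=\tau\lambda+W_\tau$, with $W$ a Brownian motion, and put $\mathcal V(\tau)=E\operatorname{Var}(F\mid h_\tau)$. The filtering identity of stochastic localization [8, 11] is

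$$
\mathcal V'(\tau)=-E\|\operatorname{Cov}(F,\lambda\mid h_\tau)\|^2 .
$$

Let $\epsilon(\tau)$ be the probability, given the data, that the bound in Lemma 4 fails. By Fubini's theorem and Markov's inequality, $\int_0^{n^3}\epsilon(\tau)d\tau\le\varepsilon_n$ w.o.p. Cauchy–Schwarz gives

$$
\mathcal V'(\tau)\ge-\frac{\mathcal V(\tau)}{c+(1-4\delta)\tau}-Cd\,\epsilon(\tau)\|F\|_\infty^2 .
$$

Apply Gronwall's inequality on $[0,1/t]$. The integrating factor is at most $(C/t)^{1/(1-4\delta)}\le C'/t$, since $\delta L\to0$. Finally, $(\lambda,th_{1/t})$ has the law of $(\lambda,x)$. ∎

#### 3.2.3. Proof of Theorem 1

We use Theorem 1 of Chen, Dafnis and Paouris [7]. If a centered normal vector $(y_i)$ has a correlation matrix with spectrum in $[p_-,p_+]$, then for nonnegative $F_i$,

$$
\prod_i\|F_i(y_i)\|_{p_-}\le E\prod_iF_i(y_i)\le\prod_i\|F_i(y_i)\|_{p_+}. \tag{6}
$$

The left inequality will be used only with $p_->0$.

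For fixed $x$, put $\chi_i(g)=1\{s_i(x+\sqrt tg)\ne s_i(x)\}$ and $b_i=2s_i(x)z_i'S(x)$. Each $\chi_i$ is a function of $a_i'g$, and

$$
\tfrac12\|S(x)\|^2-\tfrac12\|S(x+\sqrt tg)\|^2=\sum_ib_i\chi_i-2\Big\|\sum_i\chi_is_i(x)z_i\Big\|^2. \tag{7}
$$

Take $t=\sigma^2/2$ and write $m_t=m\sqrt t$. Then

$$
m_t\ge n^c,\qquad w^2m_t+m_t^2/n\le2L^{-11}. \tag{8}
$$

Let $x$ satisfy Lemma 2 with $r=L\sqrt t$. The set $J=\{i:|e_i(x)|\le L\sqrt t\}$ has at most $L^2m_t$ elements, and $|b_i|\le2wL$. Define

$$
\mathcal C_x=\{g:\max_i|a_i'g|<L,\ \|g\|\le2\sqrt d,\ |g'(x-\lambda_0)|\le L\sqrt d\}.
$$

This set has $\gamma$-measure $1-\varepsilon_n$. It also contains the actual draw $g$ w.o.p., because $g$ is independent of $\lambda$ and $g'(x-\lambda_0)=g'(\lambda-\lambda_0)-\sqrt t\|g\|^2$.

On $\mathcal C_x$ only signs in $J$ change. By Lemma 1(a) and (8), the quadratic term in (7) is at most $C|J|(d+L|J|)/n=o(1)$. The Gaussian term in the exponent of (2) also changes by $o(1)$. Hence, on $\mathcal C_x$,

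$$
f(x+\sqrt tg)=c_xe^{H(g)+o(1)},\qquad H=\beta\sum_Jb_i(\chi_i-E_\gamma\chi_i),
$$

for some $c_x>0$. Apply (6) with $p_+=C(1+L|J|/d)$, and then Hoeffding's lemma. For all real $u$,

$$
\ln E_\gamma e^{uH}\le p_+u^2\sum_Jb_i^2\le Cu^2L^7(w^2m_t+m_t^2/n)\le u^2L^{-3}.
$$

It follows that $\bar f(x)\ge c\,c_x$ and $E_\gamma[e^H1\{H>1\}]\le\varepsilon_n$. Given $x$, the draw $g$ has density $f(x+\sqrt tg)/\bar f(x)$ with respect to $\gamma$. Therefore

$$
f(\lambda)\le C\bar f(x)\quad\text{w.o.p.} \tag{9}
$$

Let $\varphi_t$ be the $N(0,tI)$ density. Then

$$
E\operatorname{Var}(F\mid x)=\frac12\iiint(F(\lambda)-F(\tilde\lambda))^2\frac{f(\lambda)f(\tilde\lambda)}{\bar f(x)}\varphi_t(\lambda-x)\varphi_t(\tilde\lambda-x)\,dx\,d\lambda\,d\tilde\lambda .
$$

By (9), the fraction is at most $C\min\{f(\lambda),f(\tilde\lambda)\}$ outside a set of triples of negligible probability. Integrating out $x$ and using (5) gives

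$$
\operatorname{Var}_fF\le C\sigma^{-2}\langle F,(I-P)F\rangle_f+\varepsilon_n\|F\|_\infty^2 .
$$

The operator $P$ is reversible. It is also positive semidefinite, because both $\min\{f(\lambda),f(\tilde\lambda)\}$ and $\varphi_{2t}(\lambda-\tilde\lambda)$ are positive semidefinite kernels. Thus

$$
\operatorname{Var}_f(PF)\le\operatorname{Var}_fF-\langle F,(I-P)F\rangle_f .
$$

Iteration gives (4). Taking $F=d\nu/df$ gives the total variation bound. ∎

## 4. The Complexity of Burn-in and Integration

Draw a point from $f_0$, which is $N(\lambda_0,I)$ restricted to $K$. For $\beta=1/d,2/d,\dots,1$ in turn, run $\lceil L^{24}T\rceil$ steps of the walk for $f_\beta$, with $\sigma$ as in Theorem 1. Then continue with the walk for $f_1$, producing $\lambda^1,\dots,\lambda^N$.

**Theorem 2 (Complexity of integration).** *Under Q.1–Q.3, this burn-in uses $O(L^{24}(d^2+d^4/n))$ evaluations of $Q_n$. W.o.p. its output is within $\varepsilon_n$ of $f_1$ in total variation, and for all bounded $F$ and all $N$,*

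$$
E\Big(\frac1N\sum_{i=1}^NF(\lambda^i)-\int Ff_1\Big)^2\le\frac{CL^{22}T}N\operatorname{Var}_{f_1}F+\varepsilon_n\|F\|_\infty^2 .
$$

**Proof.** On $K$ we have $\|S\|^2+\|\lambda-\lambda_0\|^2\le Cd$, so $f_{\beta-1/d}\le Cf_\beta$. By Theorem 1, each stage carries $f_{\beta-1/d}$ to within $\varepsilon_n$ of $f_\beta$. Markov kernels contract total variation, so the $d$ errors add. For the stationary chain, (4) bounds the autocovariance at lag $i$ by $e^{-c\sigma^2i}\operatorname{Var}F+\varepsilon_n\|F\|_\infty^2$. Averaging over pairs of indices proves the claim. ∎

Since $T\le2d^2$, the orders $d^2$ and $d^3$ found in [4] remain valid, up to logarithms, throughout the range Q.3.

## 5. Application: a Matching Lower Bound

Consider the Gaussian design

$$
X=Z+\varrho U+V,\qquad Z,V\sim N(0,I_d),\quad U\sim N(0,1),\quad\alpha=1/2, \tag{10}
$$

where $Z,V,U$ are independent and $\varrho\in\mathbb R^d$ has $\|\varrho\|\le1$. Conditions Q.1 and Q.2 hold, with $A=a_0I$ and $a_0=\sqrt{2/\pi}$. In this section $f=f_1$.

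**Theorem 3 (Lower bound).** *Assume (10) and Q.3, and let $\sigma=\sigma_n>0$ be any nonrandom step size. With probability tending to one, the following hold.*

*(i) There is a $2$-warm $\nu$ such that $\|\nu P^N-f\|_{TV}\ge1/2-o(1)$ for all $N\le T/L^{106}$.*

*(ii) For the stationary chain and $1\le N\le T/L^{106}$,*

$$
E\Big\|\frac1N\sum_{i=1}^N\lambda^i-\int\lambda f\Big\|^2\ge(1-o(1))\operatorname{tr}\operatorname{Cov}(f).
$$

*(iii) If $d^2\ge nL^{100}$, then $f$ is at total variation distance at least $1/2-o(1)$ from every normal law whose precision matrix has norm at most a fixed constant.*

Part (ii) says that the average of these $N$ draws is no more accurate than a single draw. The term $d^3/n$ comes from the following lemma.

**Lemma 5 (Rejection caused by the jumps).** *Assume (10), Q.3 and $d^2\ge nL^{100}$. Let $\sigma^2=2t$ with $L^{14}n/d^3\le t\le8L^4/d$. With probability tending to one, the stationary acceptance probability is negligible.*

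**Proof of Theorem 3.** We first show that long steps are rejected. For a unit vector $u$, let $\mathcal T(b)=f\{u'\lambda>b\}$. Apply (5) with $t=L^{-2}$ and $F=\min\{1,(u'\lambda-b)_+\}$, using $E\operatorname{Var}(F\mid x)\le E(F(\lambda)-F(x))^2$. For $b$ above the median this gives

$$
\mathcal T(b+2)\le C\big(\mathcal T(b-1)-\mathcal T(b+2)\big)+\varepsilon_n .
$$

By iteration, and the same argument for $-u$, the variable $u'\lambda$ is within $L^2$ of its median except with negligible $f$-probability. This holds for every $u$, so

$$
\int\min\{f(\lambda),f(\lambda+v)\}\,d\lambda\le\varepsilon_n\quad\text{whenever }\|v\|>2L^2. \tag{11}
$$

We claim that the stationary chain satisfies

$$
E\|\lambda^1-\lambda^0\|^2\le L^{105}d/T. \tag{12}
$$

By (11), the left side is at most $5L^4$, which suffices if $d^2<nL^{100}$. Otherwise there are three cases:

- If $\sigma^2\le2L^{14}n/d^3$, the left side is at most $\sigma^2d\le4L^{14}d/T$.
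- If $\sigma^2\ge16L^4/d$, it is negligible by (11).
- Between these values, it is negligible by Lemma 5.

This proves (12).

The law $\phi_1$ is a product measure, and (3) bounds the relative entropy of $f$ with respect to it by $d/L^3$. By superadditivity of relative entropy and Pinsker's inequality, at least two thirds of the coordinates have marginals within $o(1)$ of a normal law with variance $a_0^{-2}$. In particular $\operatorname{tr}\operatorname{Cov}(f)\ge cd$.

Reversibility gives $I-P^N\preceq N(I-P)$. So (12) yields $E\|\lambda^N-\lambda^0\|^2\le d/L$ for $N\le T/L^{106}$, and (ii) follows from the triangle inequality.

By (12), one of the nearly normal coordinates has mean squared jump at most $3L^{105}/T$. It moves by at most $3/L$ in mean square over the same time, so it ends on the other side of its median with probability $o(1)$. Taking $\nu$ to be $f$ conditioned on one side proves (i).

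For (iii), apply Lemma 5 with $t=1/(dL)$. It provides a shift of length $o(1)$ that moves $f$ by $1-o(1)$ in total variation. The same shift moves a normal law of bounded precision by $o(1)$. The triangle inequality completes the proof. ∎

## 6. Conclusion

For the instrumental quantile criterion, polynomial-time sampling extends well beyond asymptotic normality. The cost after burn-in is $d$ up to $d\approx\sqrt n$ and $d^3/n$ thereafter, apart from logarithms, whose exponents we have not optimized.

The results concern computation on the ball $K$. They do not assert frequentist validity of the quasi-posterior in these dimensions, or mixing from a worst-case starting point. The lower bound concerns the Gaussian walk, and other samplers may be faster.

## Appendix A. Proofs of Other Results

### Proof of Lemma 1

(a) For a unit vector $u$, $E\exp(\sum_J(u'X_i)^2/C)\le2^{|J|}$, and likewise for $Z$. Take a union bound over a $1/4$-net of the sphere and over the at most $n^{|J|}$ sets of each size. For the full sample only the net is needed. The vector $S(0)$ is centered and sub-Gaussian. The lower bound on $\|a_i\|$ follows from Q.2.

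(b) These slabs form a class of VC dimension $O(d)$, and each has probability at most $Cwr$. By the relative VC inequality [2], with probability at least $1-e^{-d}$, every set in such a class contains at most twice its expected number of points plus $CdL$.

(c) Since $p=\operatorname{sign}*\,p'/2$,

$$
\nabla ES_\eta(\lambda)=\int p'(u)\,E\big[f_U(X'\lambda/\sqrt n-w\eta u\mid X,Z)ZX'\big]\,du .
$$

By Q.1, this is $A+O(w)$ on $K$. Differentiating again gives $\|\nabla^2(\omega'ES_\eta)\|\le CLw$ for $\|\omega\|\le4L\sqrt d$.

For unit vectors $u_1,u_2$, the empirical derivatives are

$$
\frac1{m\eta}\sum_i(Z_i'u_1)(X_i'u_2)\,p'(e_i/\eta),\qquad\frac1{m\eta^2}\sum_i\frac{Z_i'\omega}{\sqrt d}(X_i'u_2)^2p''(e_i/\eta).
$$

Clip each linear factor at $\pm L^2$. This changes expectations negligibly, and leaves $Z_i'\omega/\sqrt d$ unchanged for $\omega\in\Omega$. By (a), the other factors are clipped at no more than $d/L$ indices, where their squares sum to at most $Cd$. So clipping changes either expression by at most $CL^2w\eta^{-2}$.

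The clipped summands are bounded by $CL^6$ and have variance at most $CL^{12}w$. They are $n^C$-Lipschitz in $(\lambda,u_1,u_2,\omega)$ on the event in (a), as are their expectations. Apply Bernstein's inequality on a net of $e^{CdL}$ points, with $\omega$ ranging over the ball of radius $4L\sqrt d$. The deviations of the sums are at most $CL^6(\sqrt{mdL}+dL)$. The total error is therefore at most $L^7\sqrt w\,\eta^{-2}\le L^7\delta^2$, which proves (c).

(d) Group the indices dyadically by the size of $|e_i(\lambda)|/\delta$. By (b), group $j\ge0$ has at most $C2^j\delta m$ members. On it, $|s_i-p(e_i/\delta)|\le C8^{-j}$. By (a), it contributes at most $C4^{-j}\sqrt L\,\delta\sqrt d$ to $\|S-S_\delta\|$. Together with (c) for $\eta=\delta$, this proves the expansion.

The exponents defining $f_\beta$ and $\phi_\beta$ thus differ by at most $CL\delta d$ on $K$. The precision of $\phi_\beta$ lies between $cI$ and $CI$, and its mean is within $C\sqrt d$ of $\lambda_0$, with these constants independent of $R$. For large $R$, it gives mass at least $1-e^{-d}$ to $B(\lambda_0,R\sqrt d/2)$. This proves (3). ∎

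### Proof of Lemma 2

The inclusion follows from (3), so we may restrict to $x\in K$. For $|J|\le L^2$, let $S^J$ and $f^J$ be formed without the observations in $J$. On the event of Lemma 1 we have $\sup_K\|S^J\|\le C\sqrt d$, a condition involving only the other observations. On the same event, expand the square and apply Jensen's inequality to the normalizing constant. This gives

$$
f(\lambda)\le2f^J(\lambda)\prod_{j\in J}e^{\Upsilon_j},\qquad\Upsilon_j=2|z_j'S^J(\lambda)|+2\int|z_j'S^J|\,df^J .
$$

Fix $\lambda$, $g$ and the other observations. The $\Upsilon_j$ are then independent, with sub-Gaussian norm at most $Cw$. For events $\mathcal B_j$ depending on observation $j$ and the fixed variables,

$$
E\prod_Je^{\Upsilon_j}1_{\mathcal B_j}\le\prod_J\big(2\Pr(\mathcal B_j)+\varepsilon_n\big).
$$

Take $J=\{j\}$ and the events $|z_j'S^J(x)|>wL/2$ and $|a_j'x|>L$. Both have negligible probability, and $\|z_j\|^2\le Cw^2$. This proves the first two bounds.

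Let $D$ be the count in the third bound, and take $|J|=l=\lfloor L^2\rfloor$. Summing over $J$, on the event of Lemma 1, gives $E\binom Dl\le2(Crm)^l/l!$. If $D>Lrm$, then $\binom Dl\ge(Lrm/2)^l/l!$. Markov's inequality finishes the proof. ∎

### Proof of Lemma 4

Put $\kappa=\delta^3$, $\eta=\delta/\sqrt{1+\tau}$ and $p_i(\lambda)=p(e_i(\lambda)/\eta)$. Let

$$
\mathcal I=\{i:|U_i|\le2Lw\},\qquad K'=\{\lambda\in K:|a_i'\lambda|\le L\text{ for all }i\notin\mathcal I\}.
$$

The set $K'$ is convex. On it, $s_i(\lambda)=s_i(0)$ and $|e_i(\lambda)|\ge L$ for $i\notin\mathcal I$. By Lemma 1,

$$
\Big\|\sum_{\mathcal I}z_iz_i'\Big\|\le CL^2w. \tag{13}
$$

Let $\mathcal F$ be generated by all the $(U_i,Z_i,G_i)$ and by the $V_i$ with $i\notin\mathcal I$. Then $\mathcal I$, $K'$, $\phi_\beta$ and the event (13) are $\mathcal F$-measurable. Given $\mathcal F$, the remaining $V_i$ are independent and distributed as in Q.2.

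*Step 1. Separating the signs.* For $\zeta\in\mathbb R^{\mathcal I}$ define

$$
\Gamma=\kappa^{-2}\sum_{\mathcal I}z_iz_i',\qquad B=\beta(I-\beta\Gamma)^{-1},\qquad v=S(0)+\sum_{\mathcal I}z_i(\zeta_i-s_i(0)).
$$

By (13), $\|\Gamma\|=o(1)$ and $\beta I\preceq B\preceq2I$. For real $q$, let $\rho_q$ be the density of the possibly signed mixture

$$
\tfrac{1+q}2N(1,\kappa^{-2})+\tfrac{1-q}2N(-1,\kappa^{-2}).
$$

Thus $\rho_q(u)=\rho_0(u)(1+q\tanh\kappa^2u)$. Let $W$ be the probability density on $K$ proportional to $\exp(h'\lambda-\frac\tau2\|\lambda\|^2-\frac{1-\beta}2\|\lambda-\lambda_0\|^2)$. Consider the measure

$$
1_{K'}(\lambda)\,W(\lambda)\,e^{-v'Bv/2}\prod_{\mathcal I}\rho_{s_i(\lambda)}(\zeta_i)\,d\lambda\,d\zeta. \tag{14}
$$

Gaussian integration in $\zeta$ leaves $1_{K'}W\det(I+B\Gamma)^{-1/2}e^{-\beta\|S\|^2/2}$. So the normalized $\lambda$-marginal is $f^h$ conditioned on $K'$.

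Given $\lambda$, the vector $\zeta$ is normal with means $s_i-\kappa^{-2}\beta z_i'S$ and covariance at most $\kappa^{-2}I$. Hence $Bv$ has mean $\beta S$ and covariance at most $I$. Define

$$
\Xi(\zeta)=\max\Big\{\max_{i\le n}\frac{|z_i'Bv|}{2wL},\ \frac{\|Bv\|}{2L\sqrt d},\ \max_{\mathcal I}\frac{\kappa|\zeta_i|}L\Big\}.
$$

Note that $\Xi\le2$ implies $Bv\in\Omega$.

Apply Lemma 2, with $t=0$, to $\lambda^*$. W.o.p., $f^h(K')\ge1-\varepsilon_n$, and the normalized measure (14) gives mass $1-\varepsilon_n$ to $\{\Xi\le1\}$. Let $\mu_0$ be (14) restricted to $\{\Xi\le2\}$. Then w.o.p. its total mass $|\mu_0|$ is at least $e^{-C_1d}$, and its normalized $\lambda$-marginal is within $\varepsilon_n$ of $f^h$ in total variation.

*Step 2. Replacing the signs.* Label $\mathcal I$ as $1,\dots,|\mathcal I|$. Obtain $\mu_j$ from $\mu_0$ by replacing $s_i$ with $p_i$ for $i\le j$. Obtain $\mu_j^\circ$ from $\mu_j$ by replacing its $j$th factor with $\rho_0$.

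On $|u|\le2L/\kappa$ and for $|q|\le\|p\|_\infty$, the ratio $\rho_q/\rho_0$ lies in $[1/2,3/2]$, and $\rho_q$ has integral at most $1$. So all these measures are positive, and their $\lambda$-marginals are at most $W$. Moreover,

$$
\int F\,d(\mu_{j-1}-\mu_j)=\int F\,\tanh(\kappa^2\zeta_j)\,(s_j-p_j)\,d\mu_j^\circ. \tag{15}
$$

Let $\gamma^h=N(h/(1+\tau),I/(1+\tau))$. By (3), $\gamma^h(K)\ge1/2$ w.o.p. For such $h$ we have $W\le e^{Cd}\gamma^h$.

Fix a nonrandom $h$ of this kind. The measure $\mu_j^\circ$ does not involve $V_j$. Whenever $|\mu_j^\circ|\ge e^{-C_1d}/3$, integrate out $\zeta$ in (15) and apply Lemma 3 to $V_j$, in the variable $y=\sqrt{1+\tau}\,\lambda$. For $\mathcal F$-measurable $F$ with $|F|\le1$, it bounds (15) in absolute value by $\varepsilon_n|\mu_j^\circ|$, except with conditional probability $e^{-2k}$.

Use the test functions $1$, $1\{\Xi>1\}$, $\lambda_a/n$ and $\lambda_a\lambda_b/n^2$, for $a,b\le d$. Given $\mathcal F$, the probability of a failure for some $j$ and some test function is at most $n^4e^{-2k}$.

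The actual $h$ depends on the $V_j$. However, by (3) its law given the data is at most $e^{d/L^3}$ times the law obtained from $\lambda^*\sim\phi_\beta$, and that law is $\mathcal F$-measurable. By Fubini's theorem, the failure probability for the actual $h$ is at most $n^4e^{d/L^3-2k}+\varepsilon_n$, which is negligible.

Since $\frac23|\mu_{j-1}|\le|\mu_j^\circ|\le2|\mu_{j-1}|$, induction gives $|\mu_j|\ge|\mu_0|/2$, so the mass condition holds at every step. Let $\hat\mu$ be the last measure, normalized. We have shown that w.o.p.

$$
\hat\mu(\Xi>1)\le\varepsilon_n,\qquad\|\operatorname{Cov}_{\hat\mu}(\lambda)-\operatorname{Cov}(f^h)\|\le\varepsilon_n. \tag{16}
$$

*Step 3. A change of variables.* For $|q|\le\|p\|_\infty$ and $|y|\le3L$, we solve $\int_{-\infty}^\zeta\rho_q=\Phi(y)$, where $\Phi$ is the standard normal distribution function. With $\zeta=y/\kappa+b$ and $(\xi_1,\xi_2)=(\kappa y,\kappa^2)$, the equation reads

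$$
\frac{1+q}2\int_0^{b-1}e^{-\xi_1u-\xi_2u^2/2}du+\frac{1-q}2\int_0^{b+1}e^{-\xi_1u-\xi_2u^2/2}du=0 .
$$

At $\xi_1=\xi_2=0$ it is $b-q=0$. The implicit function theorem gives a smooth solution $b(q,\xi_1,\xi_2)$ on a fixed neighborhood. Hence

$$
\zeta=y/\kappa+q+r(q,y),
$$

where $r$ and its first and second derivatives are $O(\kappa L)$. This map is increasing in $y$, covers $|\zeta|\le2L/\kappa$, and turns $\rho_q(\zeta)d\zeta$ into $\gamma(dy)$.

Apply it in each coordinate, with $q=p_i(\lambda)$. On the convex set $\mathcal D=K'\times[-3L,3L]^{\mathcal I}$, the law $\hat\mu$ now has density proportional to $e^{-\Psi}1\{\Xi\le2\}$, where

$$
\Psi=\tfrac12v'Bv+\tfrac12(1-\beta+\tau)\|\lambda\|^2+\tfrac12\|y\|^2+\text{a linear term},
$$

$$
v=\text{const}+\sum_{\mathcal I}z_i\big(p_i(\lambda)+y_i/\kappa+r(p_i(\lambda),y_i)\big).
$$

*Step 4. Curvature.* Dyadic summation with Lemma 1(a,b) gives

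$$
\Theta:=\frac w{\eta^2}\sup_\lambda\Big\|\sum_i\frac{a_ia_i'}{(1+|e_i|/\eta)^3}\Big\|\le CL^2\Big(\frac w{\eta^2}+\frac1\eta\Big)=CL^2\Big(\delta^{18}(1+\tau)+\frac{\sqrt{1+\tau}}\delta\Big).
$$

Fix $\omega\in\Omega$, and differentiate $\omega'v$ twice in a direction $(u,\tilde u)$ at any point of $\mathcal D$.

- The terms in $r$ contribute at most $C\kappa L^2(\Theta\|u\|^2+w\|\tilde u\|^2)$ in absolute value. Here $C\kappa L^2\Theta\le\delta(1+\tau)$.
- If $1+\tau\ge\delta^{-6}$, the terms in $p_i$ contribute at most $CL\Theta\|u\|^2\le\delta(1+\tau)\|u\|^2$.
- If $1+\tau<\delta^{-6}$, then $\eta\ge\delta^4$, and they contribute at most $2\delta\|u\|^2$ by Lemma 1(c). The indices outside $\mathcal I$ contribute negligibly to the derivatives of $S_\eta$ on $K'$.

In both cases,

$$
\big|\partial^2_{(u,\tilde u)}\,\omega'v\big|\le3\delta(1+\tau)\|u\|^2+o(1)\|\tilde u\|^2. \tag{17}
$$

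When $1+\tau<\delta^{-6}$ we have $\Theta\le CL^2\delta^{-4}$, and Lemma 1(c) and (13) also give

$$
\|\partial_{(u,\tilde u)}v-Au\|\le(2\delta+C\kappa L^2\sqrt\Theta)\|u\|+CL\sqrt w\,\kappa^{-1}\|\tilde u\|=o(\|u\|+\|\tilde u\|). \tag{18}
$$

Take a point of $\mathcal D$ with $\Xi\le2$, and put $\omega=Bv\in\Omega$ at that point. Move by $(u,\tilde u)$ to any other point of $\mathcal D$, and let $\Delta v$ be the change in $v$. The increment of $\Psi$ minus its linear part equals

$$
\omega'(\Delta v-\partial_{(u,\tilde u)}v)+\tfrac12\Delta v'B\Delta v+\tfrac12(1-\beta+\tau)\|u\|^2+\tfrac12\|\tilde u\|^2 .
$$

Bound the first term by (17). If $1+\tau<\delta^{-6}$, (18) gives $\Delta v'B\Delta v\ge c\beta\|u\|^2-o(1)\|\tilde u\|^2$. Otherwise drop this term and use $\delta\tau\ge2$. In both cases the expression is at least

$$
\mathcal Q(u,\tilde u):=\tfrac12\big(c+(1-4\delta)\tau\big)\|u\|^2+\tfrac14\|\tilde u\|^2 .
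$$

*Step 5. A log-concave extension.* For $\xi\in\mathcal D$ define

$$
\Psi^*(\xi)=\sup\big\{\Psi(\xi_0)+\nabla\Psi(\xi_0)'(\xi-\xi_0)+\mathcal Q(\xi-\xi_0):\ \xi_0\in\mathcal D,\ \Xi(\xi_0)\le2\big\}.
$$

The function $\Psi^*-\mathcal Q$ is convex, and Step 4 shows that $\Psi^*=\Psi$ on $\{\Xi\le2\}$. So $\hat\mu$ is the law $\mu^*\propto e^{-\Psi^*}1_{\mathcal D}$ conditioned on $\{\Xi\le2\}$. The Brascamp–Lieb variance inequality [5] gives, for Lipschitz $F$,

$$
\operatorname{Var}_{\mu^*}F\le\int\Big(\frac{\|\nabla_\lambda F\|^2}{c+(1-4\delta)\tau}+2\|\nabla_yF\|^2\Big)d\mu^*. \tag{19}
$$

Apply this to the $n^C$-Lipschitz function $\min\{2,\max\{1,\Xi\}\}$ to obtain

$$
\mu^*(\Xi\le1)\,\mu^*(\Xi>2)\le n^C\mu^*(1<\Xi\le2).
$$

By (16), $\mu^*(\Xi>2)$ is negligible. Now apply (19) to linear functions of $\lambda$, and use (16) again. Since $\tau\le n^3$, the negligible errors are absorbed by halving $c$. ∎

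### Proof of Lemma 5

Here $m_t=m\sqrt t$ satisfies $w^2m_t\ge L^7$ and $m_t\le3L^2\sqrt n$.

*Step 1. Typical points are near many jumps.* Let $\mu$ be the law of $(\lambda,x)$ given the data, and put

$$
D(x)=\sum_i1\{|e_i(x)|\le\sqrt t\}\min\{1,|z_i'S(x)|/w\}^2,\qquad D_0=m_t/L^5 .
$$

We claim that, with probability tending to one,

$$
\mu(D\le D_0)\le e^{-L^2/2}. \tag{20}
$$

Let $\mu_*\propto e^{-\sqrt{D/D_0}}\mu$. If (20) fails, then $\mu_*(D>L^4D_0)\le e^{1-L^2/2}$, and so $\int D\,d\mu_*\le m_t/L+1$. It therefore suffices to show that $\int D\,d\mu_*\ge cm_t/\sqrt L$ with probability tending to one.

Form $S^j$, $D^j$ and $\nu_j$ as we formed $S$, $D$ and $\mu_*$, but without observation $j$. Since $\sqrt D$ is a Euclidean norm,

$$
|\sqrt D-\sqrt{D^j}|\le1+w^{-1}\Big(\sum_i(z_i'z_j)^2\Big)^{1/2}\le C .
$$

Thus $d\mu_*/d\nu_j\propto\exp(-s_j(\lambda)z_j'S^j(\lambda)+O(1))$. Because $z_j$ is independent of $\nu_j$ and $S^j$, w.o.p.

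$$
\int e^{|z_j'S^j(\lambda)|}d\nu_j\le3,\qquad\nu_j\big(|z_j'S^j(\lambda)|>1\big)\le\varepsilon_n .
$$

The $j$th term of $D$ therefore has $\mu_*$-mean at least $c\,\nu_j(\mathcal B_j)-\varepsilon_n$, where

$$
\mathcal B_j=\{|e_j(x)|\le\sqrt t,\ \ 2\le Z_j'S^j(x)/\sqrt d\le3\}.
$$

Put $\bar\lambda=-S^j(0)/a_0$. By Lemma 1(d) and $\sqrt{D^j/D_0}\le\sqrt n\le d/L^{50}$, w.o.p. the $x$-marginal of $\nu_j$ is at most $e^{3d/L^3}N(\bar\lambda,(a_0^{-2}+t)I)$.

Take independent draws $x^1,x^2$ from this marginal, and set $y^l=a_0(x^l-\bar\lambda)/\sqrt d$. By Gaussian concentration and Lemma 1(d), outside a set of negligible measure the Gram matrix of $y^1,y^2,\bar\lambda/\|\bar\lambda\|$ is $I+o(1)$, and $\|S^j(x^l)/\sqrt d-y^l\|=o(1)$.

Condition on the other observations, on $U_j$ with $|U_j|\le w$, and on the components of $Z_j$ and $V_j$ along $\bar\lambda$. Suppose these components are bounded by a constant $b$. Then

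$$
e_j(x^l)=e_j(\bar\lambda)+X_j'y^l/a_0,
$$

where $e_j(\bar\lambda)$ is fixed and at most $C(1+b)$ in absolute value. The two pairs $(X_j'y^l,\ Z_j'S^j(x^l)/\sqrt d)$ are jointly normal with mean $o(1)$. Their covariance tends to that of two independent vectors, each with covariance $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Integrating the normal densities gives

$$
E\,\nu_j(\mathcal B_j)=(1+o(1))\,\psi\sqrt t,\qquad E\,\nu_j(\mathcal B_j)^2=(1+o(1))\,\psi^2t,
$$

where $\psi\ge c(b)>0$ depends only on $e_j(\bar\lambda)$. Apply Chebyshev's inequality and then let $b\to\infty$:

$$
\Pr\big(\nu_j(\mathcal B_j)<\sqrt{t/L}\ \big|\ |U_j|\le w\big)\to0 .
$$

With probability tending to one, at least $cm$ indices have $|U_j|\le w$. The expected number of these with $\nu_j(\mathcal B_j)<\sqrt{t/L}$ is $o(m)$. Summing over the others gives $\int D\,d\mu_*\ge cm_t/\sqrt L$, which proves (20).

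*Step 2. The jumps cause rejection.* Put $\Lambda^2=L^5w^2m_t$. Call $x$ good if $D(x)>D_0$ and $x$ satisfies Lemma 2 for both $r=L\sqrt t$ and $r=\Lambda\sqrt t$. With probability tending to one, the other points have negligible $\bar f$-mass.

For good $x$, the set $J=\{i:|e_i(x)|\le\Lambda\sqrt t\}$ satisfies

$$
|J|\le L\Lambda m_t\le CL^{13/2}d^{1/2}n^{1/4}\le d/L^{18}.
$$

Gaussian singular value bounds and a union bound apply w.o.p. to all sets of this size. They show that the Gram matrix of $(z_i/w)_J$ is within $C\sqrt{L|J|/d}\le L^{-8}/2$ of the identity in operator norm. They also show that the correlation matrix of $(a_i'g)_J$ is $I+o(1)$.

Let $\mathcal C=\{g:\max_i|a_i'g|<\Lambda,\ \|g\|\le2\sqrt d\}$. On $\mathcal C$, identity (7) gives

$$
f(x)e^{H_-}\le f(x+\sqrt tg)\le f(x)e^{H_+},\qquad H_\pm=\sum_J(b_i-2w^2\pm L^{-8}w^2)\chi_i .
$$

Put $q_i=E_\gamma\chi_i\le1/2$ and $\Sigma=\sum_Jb_i^2q_i(1-q_i)$. We have $\sum_Jq_i\le L^2m_t+1$, and $q_i\ge c$ when $|e_i(x)|\le\sqrt t$. Hence

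$$
cL^2\le cL^{-5}w^2m_t\le\Sigma\le CL^4w^2m_t .
$$

Both $L^{-8}w^2\sum q_i$ and $w^4\sum q_i$ are $o(\Sigma)$. Apply both sides of (6) with $p_\pm=1\pm o(1)$, and expand the Bernoulli cumulant generating functions at zero. With $\bar H=E_\gamma H_-$, this yields

$$
\ln E_\gamma e^{uH_\pm}=u\bar H+(u^2/2+o(1))\Sigma,\qquad u\in\{\tfrac12,1,2\}. \tag{21}
$$

Also $\gamma(\mathcal C^c)\le2ne^{-c\Lambda^2}+e^{-cd}$, while $\Sigma=o(\min\{\Lambda^2,d\})$. Cauchy–Schwarz and (21) then give $E_\gamma[e^{H_-}1_{\mathcal C}]\ge\frac12E_\gamma e^{H_-}$. So

$$
\bar f(x)\ge\tfrac12f(x)\,e^{\bar H+(1/2+o(1))\Sigma}.
$$

The stationary acceptance probability equals

$$
\int E\min\{f(x+\sqrt tg),\,f(x+\sqrt t\tilde g)\}\,dx,
$$

where $g,\tilde g\sim\gamma$ are independent. Points $x$ that are not good contribute at most their $\bar f$-mass. Pairs outside $\mathcal C\times\mathcal C$ contribute at most $2\gamma(\mathcal C^c)$. For the rest, bound the minimum by the geometric mean. By (21), the integrand is then at most

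$$
f(x)\big(E_\gamma e^{H_+/2}\big)^2=f(x)\,e^{\bar H+(1/4+o(1))\Sigma}\le2e^{-\Sigma/5}\bar f(x).
$$

Since $\Sigma\ge cL^2$, the total is negligible. ∎

## Appendix B. High Frequencies of Random Projections

### Proof of Lemma 3

We have

$$
\operatorname{sign}(u)-p(u/\delta)=\lim_{N\to\infty}\frac2\pi\int_{1/\delta}^N(1-\Pi(\delta\xi))\frac{\sin\xi u}\xi\,d\xi,
$$

with uniformly bounded partial integrals. Absorb the factor $e^{i\xi b(y)}$ into $\psi$. It then suffices to prove, for all complex $\psi$ with $|\psi|\le1$, that $F_\xi=\int\psi(y)e^{i\xi V'y/\sqrt d}\,\nu(dy)$ satisfies

$$
\|F_\xi\|_{2k}\le2e^{-L^{3/2}}\quad(\xi\ge L),\qquad\|F_\xi\|_{2k}\le\xi^{-cL^2}\quad(\xi\ge d), \tag{22}
$$

where the norms are over $V$. Indeed, Minkowski's inequality then shows that the integral in the lemma has negligible $2k$-norm. By Markov's inequality, it exceeds $e$ times that norm with probability at most $e^{-2k}$.

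By conditioning $\psi$ on the projection of $y$, we may work in the subspace carrying $V$. Translating $y$ does not change $|F_\xi|$, so we may assume $\nu\le e^{Cd}\gamma$.

For any probability measure $\tilde\nu$, let $\Delta_1,\Delta_2,\dots$ be independent copies of the difference of two independent draws from $\tilde\nu$. Put $\Sigma_j=\Delta_1+\dots+\Delta_j$. Expanding the power and integrating over $V$ gives

$$
E\Big|\int\psi\,e^{i\xi V'y/\sqrt d}\,d\tilde\nu\Big|^{2k}\le E\exp\Big(-\frac{\xi^2\|\Sigma_k\|^2}{2d}\Big). \tag{23}
$$

Take $\tilde\nu=\nu$ and integrate over just one of the draws. The right side is at most $e^{Cd}(1+\xi^2/d)^{-cd}$, which proves the second bound in (22).

For the first bound, put $\epsilon=e^{-L^{3/2}}$. By duality, there is a function $Y$ of $V$ with $\|Y\|_{2k/(2k-1)}=1$ such that

$$
\|F_\xi\|_{2k}\le\int|\psi_1|\,d\nu,\qquad\psi_1(y)=E\big[Ye^{i\xi V'y/\sqrt d}\big].
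$$

Note that $|\psi_1|\le1$. Suppose the bound fails. Then $\mathcal S=\{|\psi_1|>\epsilon\}$ has $\nu(\mathcal S)>\epsilon$, and hence $\gamma(\mathcal S)\ge e^{-Cd}$.

We construct a sub-Gaussian measure on $\mathcal S$. Let $\Lambda(u)=\ln\int_{\mathcal S}e^{u'y}d\gamma$. Since $\Lambda(u)\le\|u\|^2/2$, the function $\Lambda(u)-\|u\|^2$ has a maximizer $u_*$. Its maximum is at least $\Lambda(0)\ge-Cd$. The probability measure $\tilde\nu=e^{u_*'y-\Lambda(u_*)}1_{\mathcal S}\,\gamma$ therefore satisfies $\tilde\nu\le e^{Cd}N(u_*,I)$ and

$$
Ee^{u'\Delta_j}=e^{\Lambda(u_*+u)+\Lambda(u_*-u)-2\Lambda(u_*)}\le e^{2\|u\|^2}. \tag{24}
$$

The density bound gives $\Pr(\|\Delta_j\|^2\le c_1d)\le e^{-d}$ for a small constant $c_1$. The bound (24) gives $\Pr(\|\Sigma_j\|^2>Ckd)\le e^{-d}$ for $j\le k$. It also shows that the martingale

$$
\sum_{j\le k}\Sigma_{j-1}'\Delta_j\,1\{\|\Sigma_{j-1}\|^2\le Ckd\}
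$$

is sub-Gaussian with variance proxy $Ck^2d$. So it falls below $-c_1kd/4$ with probability at most $e^{-cd}$. Since

$$
\|\Sigma_k\|^2=\sum_{j\le k}\|\Delta_j\|^2+2\sum_{j\le k}\Sigma_{j-1}'\Delta_j,
$$

we obtain $\Pr(\|\Sigma_k\|^2<c_1kd/2)\le(2k+1)e^{-cd}$.

Apply (23) to this $\tilde\nu$, with $\psi=\overline{\psi_1}/|\psi_1|$. By Hölder's inequality,

$$
\epsilon<\int|\psi_1|\,d\tilde\nu\le\big(e^{-c_1k\xi^2/4}+(2k+1)e^{-cd}\big)^{1/(2k)}\le e^{-cL^2}.
$$

This contradicts $\epsilon=e^{-L^{3/2}}$ for large $n$, and (22) follows. ∎
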